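# The Memory Cost of Queue Stability in Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-based continual learning (CL) measures forgetting on a small buffer, although it must preserve performance on whole tasks. Shah et al. (2026) regulate forgetting with one virtual queue per task, and obtain an $O(1/V)$ optimality gap with an $O(V)$ average queue. Their queues are computed on the buffer. We determine how far this guarantee can be extended to the *true queue*, which runs the same recursion on the full task losses. Consider $T$ tasks, $e^d$ models, $M$ stored examples and feasibility slack $\sigma$. As $M$ grows, the optimal true average queue passes through four regimes, of orders

$$
T\sqrt{\frac dM},\qquad \frac{Td}{M\sigma}\log\frac{eM\sigma^2}{d},\qquad \frac{Td}{M\sigma},\qquad 0 .
$$

The upper bounds are attained, with high probability, at no optimality gap. The lower bounds allow any data-dependent choice of examples and exponentially many extra bits of memory. We also show that the usual equal split of memory can be far from optimal. With a fixed number of examples per task and a small fixed slack, it forces a true queue linear in $T$. Reallocating the same memory makes the queue logarithmic in $T$.

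## 1 Introduction

A continual learner must fit each arriving task (*plasticity*) while retaining earlier ones (*stability*). Replay methods approach this by keeping a few examples from the past and treating their loss as a proxy for forgetting.

Shah et al. (2026) give this practice a control-theoretic form. Their algorithms, COLD and COLD-ORACLE, store $\lfloor M/T\rfloor$ random examples from every task. A virtual queue for each task accumulates the buffer forgetting that exceeds a tolerance $\delta$. If an ideal problem with a smaller tolerance $\delta'$ is feasible, they bound the average queue independently of $T$, and interpret this as control of forgetting.

For buffer losses there is no information-theoretic obstacle: solving their ideal problem directly gives zero gap and empty queues. The obstacle lies in the discarded data. We therefore ask how small the queues can be when they record forgetting on the actual tasks.

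**Contributions:**

- **A tight memory–stability law:** We determine the optimal true average queue up to absolute constants, outside two transition windows of constant multiplicative width in $M$ (Table 1).
- **Lower bounds for arbitrary replay rules:** The learner may inspect a whole task before selecting examples, and may keep every checkpoint. Allowing a small optimality gap $\gamma$ reduces our lower bounds by only $\gamma$.
- **Suboptimality of equal buffers:** When memory is scarce, an optimal scheme keeps many short buffers and a few long ones. Equal buffers can lose a polynomial factor, even when combined with task sub-sampling.

**Novelty:** Existing memory lower bounds in CL mostly require every task to be protected, or constrain only the average loss. Queues lie between these requirements. A few tasks may be sacrificed, but a gain on one task cannot cancel forgetting on another. To our knowledge, these are the first matching memory bounds for this criterion.

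**Technical challenges:** A queue drains whenever its task is served well, so a learner can alternate between bad models and still keep its queues short. A lower bound must exhibit violations that persist under alternation. The stored examples are also not random samples, since their selection can encode information about the discarded data. Finally, the reference losses depend on the learner's own trajectory, so it can relax future constraints by learning a task poorly.

## 2 Related Works

**Rehearsal/Replay-Based Methods:** GEM (Lopez-Paz & Ranzato, 2017) imposes one constraint for each task buffer. Aljundi et al. (2019) select examples by their gradients. Peng et al. (2026) prove recovery guarantees for dependent regression tasks that favor balanced buffers. Shah et al. (2026) apply the drift-plus-penalty method (Neely, 2010) to replay. Our benchmark and queue recursion are theirs, with full losses in place of buffer losses.

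**Memory Lower Bounds in CL:** Chen et al. (2022) show that retaining every task in the PAC model needs memory linear in the number of tasks. Xu (2026) separates the bit complexity of individual and average protection in regression. We count replay examples, and quantify the accumulated forgetting as a function of their number.

**Multiscale Sampling:** The average violation of one model is a nested expectation. For such quantities, multilevel Monte Carlo achieves accuracy $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ without a margin condition (Giles & Goda, 2017). Wang et al. (2022) and the preprint arXiv:2612.50848 compare adaptive and prescribed sampling for related functionals. A replay learner is in a different position: it sees all the data once, but must choose its sample before knowing which models will matter.

Several ideas below are borrowed. The geometric allocation is Levin's work investment strategy (see Goldreich, 2017), maintained by reservoir sampling (Vitter, 1985). The logarithm in the second regime has the same origin as the cost of fixed sample sizes when searching for a rare biased coin (Jamieson et al., 2016). The lower bounds use Assouad's method, moment matching for coin mixtures (Tian et al., 2017), and a variant of the standard information argument for the index problem.

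Section 3 formulates the problem and Section 4 gives the algorithm. Sections 5 and 6 state the upper and lower bounds. The proofs are in the appendices.

## 3 Continual Learning: Problem Formulation

Let $\mathcal W$ be a class of at most $e^d$ models, with a known loss $\ell(w,z)\in[0,1]$. Task $t$ is a finite data set $\mathcal D_t$. Write $\Phi_t(w)$ for the mean loss on $\mathcal D_t$, and $\Phi_t^*=\min_w\Phi_t(w)$. The stream of $T$ tasks is fixed in advance. Logarithms are natural.

Two tolerances $0\le\delta'\le\delta\le1$ are given, and $\sigma=\delta-\delta'$ is the *slack*. The ideal CL problem at task $t$ is

$$
\min_w\ \Phi_t(w)\quad\text{subject to}\quad \Phi_k(w)-\Phi_k^*\le\delta'\ \text{ for all }k<t. \tag{1}
$$

A stream is *feasible* if (1) has a solution $w_t^*$ for every $t$.

**Problem Setting:** A *replay learner* may be randomized and has unlimited computation. At task $t$ it reads all of $\mathcal D_t$ and outputs $w_t\in\mathcal W$. Between tasks it carries:

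- at most $M$ examples, chosen in any way from its previous buffer and $\mathcal D_t$;
- at most $e^{d/10}$ arbitrary extra bits.

Some limit on the extra bits is necessary, because $|\mathcal W|$ bits describe the feasible set of (1).

**Definition 1.** A learner is *$\gamma$-plastic* if, on every feasible stream,

$$
\mathbb E\,\frac1T\sum_{t=1}^T\big[\Phi_t(w_t)-\Phi_t(w_t^*)\big]\le\gamma .
$$

Its *true queues* are given by $Q_k[k]=0$ and, for $t>k$,

$$
Q_k[t]=\Big(Q_k[t-1]+\Phi_k(w_t)-\min_{s<t}\Phi_k(w_s)-\delta\Big)^+ .
$$

Its *true average queue* is $\bar Q=\frac1T\sum_{t=1}^T\frac1t\sum_{k\le t}Q_k[t]$.

The reference here is the best past model, as in COLD-ORACLE. With COLD's reference $w_{t-1}$, the loss increments telescope, so every queue is at most $1$ for every learner. That version does not record how long forgetting persists.

Define the total violation $F_t(w)=\sum_{k<t}(\Phi_k(w)-\Phi_k^*-\delta)^+$. Since $\sum_kQ_k[t]\le\sum_{s\le t}F_s(w_s)$, we have

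$$
\bar Q\le\max_t F_t(w_t). \tag{2}
$$

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Assumption 1.** $C\le T\le e^{d/20}$, $\ d\le M\le e^{d/20}$, and $0\le\sigma\le c$.

In particular, $d$ is large, and the extra bits can hold all past models. We write

$$
x=\max\Big\{\sigma,\sqrt{d/M}\Big\},\qquad U=\frac{Mx^2}{d}\ge1,\qquad \Lambda=\log(eU).
$$

## 4 Proposed Algorithm

A large violation can be detected from a few examples, but matters even if it affects few tasks. A small violation needs many examples, but matters only if it is widespread. Multi-Scale Replay (MSR) tests for each size separately.

A *slot of resolution $y$* holds independent uniform draws from one task $k$. It also holds the number $b$ obtained by rounding $\Phi_k^*+\delta'$ up to a multiple of $y/2$. The *score* of $w$ on the slot is its mean loss there, minus $b+y/4$.

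**Multiscale mode.** For $r=0,1,\dots$, put

$$
x_r=2^rx,\qquad p_r=\frac{2880\,\Lambda}{3^rU}.
$$

Level $r$ is active if $x_r<1$ and $p_r\le1/8$. An active level has $n_r$ slots of resolution $x_r$, each of size $m_r$, where

$$
n_r=\lceil 9d/p_r\rceil,\qquad m_r=\lceil 8x_r^{-2}\log(1/p_r)\rceil .
$$

A model *passes* if, at every active level, at most $2p_rn_r$ slots give it a positive score.

**Uniform mode.** This mode is available when $M\sigma^2\ge\max\{d,\,16T\log(T/d)\}$, which implies $M\ge T$. Every task receives one slot of resolution $\sigma$ and size $m=\lfloor M/T\rfloor$. A model *passes* if the positive parts of its scores sum to at most $\rho$. We take $\rho=0$ if $M\sigma^2\ge48Td$, and $\rho=4d/(m\sigma)$ otherwise.

**Algorithm 1 (MSR).** For $t=1,\dots,T$:

1. Receive $\mathcal D_t$.
2. Output a minimizer of $\Phi_t$ among the passing models. All models pass at $t=1$. If none passes, output any model.
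3. In multiscale mode, refill each slot from task $t$ independently with probability $1/t$. In uniform mode, fill the slot of task $t$.

## 5 Performance Analysis of the MSR Algorithm

**Theorem 1.** *Under Assumption 1, MSR stores at most $M$ examples and $O(M\log M)$ extra bits. On every feasible stream, with probability at least $1-e^{-d}$, every $t$ satisfies $\Phi_t(w_t)\le\Phi_t(w_t^*)$ and*

$$
F_t(w_t)\le
\begin{cases}
C\Lambda\,Td/(Mx)&\text{in multiscale mode},\\
16\,Td/(M\sigma)&\text{in uniform mode},\\
0&\text{in uniform mode with }M\sigma^2\ge48Td.
\end{cases}
$$

*By (2), the same bounds hold for $\bar Q$.*

The guarantee holds at each task, not only on average over time. In multiscale mode, the violation per past task is $O(\Lambda d/(Mx))$, independently of $T$. Thus an average violation of $\varepsilon$ is achieved with

$$
M=O\!\left(\frac{d\,\log(e+\sigma/\varepsilon)}{\varepsilon(\sigma+\varepsilon)}\right)
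$$

examples. At zero slack this is $O(d/\varepsilon^2)$, the usual sample size for estimating the losses of all models on a single task.

## 6 Lower Bounds for Replay-Based Learners

**Theorem 2.** *Suppose Assumption 1 holds, $\delta'=1/2$, $0\le\gamma\le c$ and $M\sigma^2\le cTd$. There are a class and a loss for which every $\gamma$-plastic replay learner has, on some feasible stream,*

$$
\mathbb E\bar Q\ge c\,\frac{Td}{Mx}-\gamma. \tag{3}
$$

*If $M\sigma^2\le cT\log(T/d)$, they can be chosen so that*

$$
\mathbb E\bar Q\ge c\,\Lambda\,\frac{Td}{Mx}-\gamma. \tag{4}
$$

MSR is $e^{-d}$-plastic, and its failure event adds at most $Te^{-d}$ to $\mathbb E\bar Q$. Both terms are negligible compared with $Td/(Mx)$. Theorems 1 and 2 therefore give the following law.

| Memory | Optimal true average queue | Attained by |
|---|---|---|
| $M\sigma^2\le d$ | $\Theta\big(T\sqrt{d/M}\big)$ | multiscale mode |
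| $d\le M\sigma^2\le cT\log\frac Td$ | $\Theta\big(\frac{Td}{M\sigma}\log\frac{eM\sigma^2}d\big)$ | multiscale mode |
| $\max\{d,16T\log\frac Td\}\le M\sigma^2\le cTd$ | $\Theta\big(\frac{Td}{M\sigma}\big)$ | uniform mode |
| $M\sigma^2\ge48Td$ | $0$ with probability at least $1-e^{-d}$ | uniform mode |

*Table 1: The memory–stability law.*

With a fixed total memory, the true queue grows linearly in $T$ throughout the range of Assumption 1. With a fixed positive slack, a queue of order one needs order $d$ examples per task on average. There is also an abrupt transition near $M\sigma^2=T\log(T/d)$ when $T\gg d$: a constant factor more memory divides the queue by order $\log(T/d)$.

Shah et al. assume smooth losses. For small gaps, smoothness does not remove the obstacle.

**Corollary 1.** *If $\gamma\le cx$, the bounds of Theorem 2 also hold for $C$-smooth losses on the unit ball of $\mathbb R^{\lceil d/\log2\rceil}$.*

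Next we consider equal buffers. Call a learner *$(N,m)$-uniform* if it stores at most $m$ examples from each of at most $N$ tasks. It may still choose the tasks and examples arbitrarily. COLD and COLD-ORACLE have $N=T$, while $N<T$ corresponds to task sub-sampling.

**Theorem 3.** *Suppose Assumption 1 holds and $\delta'=1/2$. The following bounds hold for a suitable class, loss and feasible stream.*

*(a) For every $m$ there is $c_m>0$ such that, if $\sigma,\gamma\le c_m$, $T\ge d/c_m$ and $M=mT$, every $\gamma$-plastic $(T,m)$-uniform learner has $\mathbb E\bar Q\ge c_mT$.*

*(b) For every $\eta\in(0,1/2)$ there is $c_\eta>0$ such that, if $\sigma=0$, $\gamma\le c_\eta$ and $Nm\le M\le c_\eta T$, every $\gamma$-plastic $(N,m)$-uniform learner has*

$$
\mathbb E\bar Q\ge c_\eta T(d/M)^{1/3+\eta}.
$$

In part (a), fix $m$ and $\sigma>0$, and let $T/d$ be large. Table 1 gives an optimal queue of $\Theta_{m,\sigma}(d\log(T/d))$, whereas the equal split gives $\Theta_m(T)$. In part (b), the optimal exponent of $d/M$ is $1/2$, and equal buffers cannot do better than $1/3$.

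**Complexity and Limitations:** These results are information-theoretic, and the constants are not optimized. MSR needs to know $\delta'$, and it solves a constrained problem exactly, which is a stronger oracle than COLD's weighted minimization. The lower bounds are worst-case. They cover stored raw examples and extra bits, but not unrestricted synthetic examples.

## 7 Conclusions and Future Work

Stable buffer queues do not by themselves imply stable true queues. The best achievable true queue is set by the memory, the size of the model class and the slack, according to Table 1. When memory is scarce, attaining it can require unequal buffers. It remains open to locate the two transitions exactly, and to attain the same rates using only weighted loss minimization.

## References

- R. Aljundi, M. Lin, B. Goujaud, Y. Bengio. Gradient based sample selection for online continual learning. NeurIPS, 2019.
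- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
- M. Giles, T. Goda. Decision-making under uncertainty: using MLMC for efficient estimation of EVPPI. arXiv:1708.05531, 2017.
- O. Goldreich. *Introduction to Property Testing*. Cambridge University Press, 2017.
- K. Jamieson, D. Haas, B. Recht. The power of adaptivity in identifying statistical alternatives. NeurIPS, 2016.
- D. Lopez-Paz, M. Ranzato. Gradient episodic memory for continual learning. NeurIPS, 2017.
- M. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.
- L. Peng, U. Tadipatri, Z. Xu, E. Eaton, R. Vidal. Recovery guarantees for continual learning of dependent tasks. arXiv:2604.17578, 2026.
- N. Shah, G. Arya, Bharath B.N., R. Prasad. Theoretical foundations of continual learning via drift-plus-penalty. arXiv:2606.08452, 2026.
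- K. Tian, W. Kong, G. Valiant. Learning populations of parameters. NeurIPS, 2017.
- J. Vitter. Random sampling with a reservoir. ACM TOMS, 1985.
- Y. Wang, T. Baharav, Y. Han, J. Jiao, D. Tse. Beyond the best: estimating distribution functionals in infinite-armed bandits. NeurIPS, 2022.
- P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.
- Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

## Appendix A: Theoretical Appendix

### A.1 Selecting examples

The first lemma shows that a choice of examples cannot be tailored to many independent groups of data at once.

**Lemma 1.** *Let $(\Xi_j,X_j)$, $j\le K$, be i.i.d. with finite range, where each $X_j$ is a vector indexed by a common set of positions. Let $Z$ be a function of these variables that takes at most $e^H$ values and determines a set $S$ of positions. Put $Y_j=X_j|_S$ and $Y=(Y_j)_j$. Let $J\in[K]$ be uniform and independent.*

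*The law of $(Z,J,\Xi_J,Y)$ is within total variation $\sqrt{H/(2K)}$ of a decoupled law of the following form:*

1. *Draw $(Z,J)$ from its original law.*
2. *Draw a fresh independent pair $(\Xi_J,X_J)$, and set $Y_J=X_J|_S$.*
3. *Draw the other $Y_j$ from a law depending only on $(Z,J,Y_J)$.*

*Proof.* Fix a value $z$, and hence $S$. Let $P_z$ be the law conditioned on $Z=z$, and let $\Pi$ be the unconditioned product law. Then $\mathrm{KL}(P_z\|\Pi)=\log(1/\Pr[Z=z])$.

Divergence from a product law is at least the sum of the marginal divergences. Apply the chain rule to $(Y,\Xi)$, and use this fact in both terms:

$$
\log\frac1{\Pr[Z=z]}\ge\sum_j\Big[\mathrm{KL}\big(P_z(Y_j)\|\Pi(Y_j)\big)+\mathbb E_{P_z}\mathrm{KL}\big(P_z(\Xi_j\mid Y)\|\Pi(\Xi_j\mid Y_j)\big)\Big].
$$

By the chain rule again, the $j$th bracket is the divergence of $P_z(\Xi_j,Y)$ from $\Pi(\Xi_j,Y_j)P_z(Y_{-j}\mid Y_j)$. Here conditional laws on null events are chosen arbitrarily. Take the latter law as the decoupled law given $(z,j)$. Averaging over $(z,j)$ bounds the divergence by $H/K$, and Pinsker's inequality finishes the proof. ∎

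### A.2 Two pairs of coin mixtures

Fix an integer $\kappa\ge1$ and $0<h\le1/(8\kappa)$. Put $\tau=h/100$ and $a=1/2-\tau$. For a law $P$ on $[0,1]$, let $P^{(m)}$ be the law of $m$ tosses of one coin whose mean is drawn from $P$.

- In the *sparse pair*, $\kappa=1$ and $P_0$ is the point mass at $a$. The law $P_1$ puts mass $p\le1/2$ at $a+h$ and the rest at $a$.
- In the *matched pair*, the point $a+(1-i)h$ has weight $2^{1-\kappa}\binom\kappa i$ for $0\le i\le\kappa$. The law $P_0$ uses the odd $i$, and $P_1$ uses the even $i$.

**Lemma 2.** *The sparse pair satisfies*

$$
\mathrm{KL}(P_0^{(m)}\|P_1^{(m)})\le\min\Big\{2p,\ \frac{24\,pmh^2}{\log(1/p)}\Big\}.
$$

*The matched pair satisfies $P_0^{(m)}=P_1^{(m)}$ for $m<\kappa$. If $6m\kappa^2h^2\le1$, it also satisfies*

$$
\mathrm{KL}(P_1^{(m)}\|P_0^{(m)})\le2^{\kappa+3}(6m\kappa^2h^2)^\kappa .
$$

*Proof.* Let $\lambda_q$ be the likelihood ratio of $\mathrm{Ber}(q)^m$ to $\mathrm{Ber}(a)^m$. Taking expectations under the latter law,

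$$
\mathbb E\lambda_q\lambda_{q'}=\Big(1+\frac{(q-a)(q'-a)}{a(1-a)}\Big)^m,\qquad \frac1{a(1-a)}\le6. \tag{5}
$$

For the sparse pair, the divergence is $-\mathbb E\log(1+p(\lambda_{a+h}-1))\le-\log(1-p)\le2p$. Put $y=6mh^2$. Since $-\log(1+u)\le-u+u^2$ for $u\ge-1/2$, the divergence is also at most $p^2(e^y-1)$.

If $y\le\frac12\log(1/p)$, this is at most $p^{3/2}y\le py/\log(1/p)$. Otherwise $2p\le4py/\log(1/p)$. This proves the first claim.

For the matched pair, let $\Delta_r=\int(q-a)^r\,d(P_1-P_0)$. A finite difference of order $\kappa$ annihilates polynomials of smaller degree, so $\Delta_r=0$ for $r<\kappa$. Also $|\Delta_r|\le2(\kappa h)^r$ and $P_0^{(m)}\ge2^{-\kappa}\mathrm{Ber}(a)^m$. Bounding KL by $\chi^2$ and expanding (5) gives

$$
\mathrm{KL}(P_1^{(m)}\|P_0^{(m)})\le2^\kappa\sum_{r=\kappa}^m\binom mr6^r\Delta_r^2\le2^{\kappa+2}\sum_{r=\kappa}^m\frac{(6m\kappa^2h^2)^r}{r!}.
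$$

Both remaining claims follow. ∎

### A.3 The hard streams

Take either pair, and write $p=P_0(\{a\})P_1(\{a+h\})$. Choose an integer $1\le R\le d/4$. Let $D\in[d/4,d/2]$ be the largest multiple of $R$ not exceeding $d/2$. Put

$$
K=\lfloor e^{d/2}\rfloor,\qquad L=\lfloor TR/(2D)\rfloor,\qquad T_0=LD/R .
$$

We will always have $L\ge1$, so $T/4\le T_0\le T/2$. Call the first $T_0$ tasks *old*. Divide $D$ coordinates into blocks of size $R$, and assign $L$ old tasks to each block.

**Models.** There are $K$ groups of models $(j,v)$, with $j\in[K]$ and $v\in\{0,1\}^D$. There is also an *anchor* $u_k$ for each old task. The total is at most $e^d$.

**Old tasks.** Independently for each group $j$, draw a uniform $\theta_j\in\{0,1\}^D$. Also draw independent means $\alpha_{jk}\sim P_0$ and $\beta_{jk}\sim P_1$ for each old task $k$. These variables form $\Xi_j$.

Task $k$ has $n=R\lceil2d/\tau^2\rceil$ examples, divided equally among the coordinates of its block. An example for coordinate $i$ carries two bits $z_{j,0},z_{j,1}$ for each group. The bit indexed by $\theta_{j,i}$ has mean $\alpha_{jk}$, and the other has mean $\beta_{jk}$. All bits are conditionally independent. Let $X_j$ collect the bits of group $j$, indexed by example.

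On this example, the model $(j,v)$ has loss $z_{j,v_i}$. The anchor $u_k$ has loss $0$, and every other anchor has loss $1/2$.

**Later tasks.** Draw an independent uniform $J\in[K]$. Each task after $T_0$ consists of one example, on which group $J$ has loss $0$ and all other models have loss $1$.

An old task $k$ is *marked* for group $j$ if $(\alpha_{jk},\beta_{jk})=(a,a+h)$. This has probability $p$.

**Lemma 3.** *Let $\delta'=1/2$, and suppose that:*

*(i) $h\ge100\sigma$, $\ ph\ge e^{-d/10}$, and $pL\ge10^4\kappa^2$;*

*(ii) for every fixed set $S$ of examples that the learner is permitted to store, every estimator of $\theta_1$ from $X_1|_S$ has at least $0.4D$ wrong bits in expectation.*

*If the learner is $\gamma$-plastic with $\gamma\le10^{-3}/\kappa$, then $\mathbb E\bar Q\ge Tph/200-\gamma$ on some feasible stream.*

*Proof.* Write $\mathrm{err}$ for terms of size $O(Te^{-d/5})$.

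*Step 1: feasibility.* Let $\mathcal E$ be the event that every $\Phi_k(j,v)$, $k\le T_0$, is within $\tau$ of its mean given $\Xi_j$. Hoeffding's inequality gives $\Pr[\mathcal E^c]\le2Te^de^{-4d}\le e^{-d}$.

On $\mathcal E$, problem (1) has a solution of loss zero at every task. It is $u_t$ for $t\le T_0$, and $(J,\theta_J)$ afterwards. Moreover, for every old task $k$,

$$
\Phi_k(w)\ge\tfrac12-2\tau-\kappa h\ge\tfrac14\qquad(w\ne u_k). \tag{6}
$$

Let $\mathcal A=\{k\le T_0:w_k=u_k\}$. For $s>T_0$, let $O_s$ indicate that $w_s$ is outside group $J$. Plasticity gives

$$
\tfrac14\mathbb E(T_0-|\mathcal A|)+\sum_{s>T_0}\mathbb EO_s\le(\gamma+e^{-d})T. \tag{7}
$$

*Step 2: persistent errors.* Let $\mathcal B$ be the set of tasks marked for group $J$, and let $\mu=\mathbb E|\mathcal B|=pT_0$. Write $w_s=(J,v_s)$ if $O_s=0$, and put $v_s=0$ otherwise. Let $f_k(v)$ be the fraction of coordinates in the block of task $k$ on which $v$ differs from $\theta_J$. Put $W_s=\sum_{k\in\mathcal B}f_k(v_s)$.

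Fix the learner's random seed. Let $Z$ consist of the positions of the examples stored after task $T_0$, the extra bits, and $\mathcal A$. The logarithm of its number of values is at most

$$
M\log(nT+1)+e^{d/10}+T\le2e^{d/10}.
$$

Every later output is a function of $(Z,J,Y)$, extended arbitrarily to unreachable states. By Lemma 1, passing to the decoupled law changes the expectations of $W_s$ and $|\mathcal B\setminus\mathcal A|$ by at most $\mathrm{err}$.

Under that law, condition (ii) applies to $v_s$. A block with $\nu$ marked tasks and error fraction $f$ contributes $\nu f\ge pLf-|\nu-pL|$ to $W_s$. Here $\mathbb E|\nu-pL|\le\sqrt{pL}\le0.01pL$. Under the same law, $\mathcal B$ is independent of $\mathcal A$.

Returning to the true law, averaging over the seed, and using (7), we obtain

$$
\mathbb EW_s\ge0.39\mu-\mathrm{err},\qquad \mathbb E|\mathcal B\setminus\mathcal A|\le4p\gamma T+\mathrm{err}\le0.016\mu+\mathrm{err}. \tag{8}
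$$

*Step 3: the queues.* Work on $\mathcal E$, and let $k\in\mathcal B$. If $O_s=0$, then

$$
\Phi_k(w_s)-\delta\ge hf_k(v_s)-\sigma-2\tau\ge hf_k(v_s)-0.03h .
$$

If $O_s=1$, (6) gives the same bound minus $2\kappa h$. The only exception is a task $k$ with $w_s=u_k$, for which we subtract a further $1$. Hence $\sum_{k\in\mathcal A\cap\mathcal B}(\Phi_k(w_s)-\delta)\ge\Gamma_s$, where

$$
\Gamma_s=h\big(W_s-|\mathcal B\setminus\mathcal A|-(0.03+2\kappa O_s)|\mathcal B|\big)-O_s .
$$

We have $O_s|\mathcal B|\le\mu O_s+\big||\mathcal B|-\mu\big|$, and the last term has expectation at most $\sqrt\mu\le0.01\mu/\kappa$. Together with (8), this gives

$$
\mathbb E\Gamma_s\ge0.3h\mu-(2\kappa h\mu+1)\mathbb EO_s-\mathrm{err}. \tag{9}
$$

For $k\in\mathcal A$, the reference loss after time $T_0$ is zero. Thus $Q_k[t]\ge\sum_{s=T_0+1}^t(\Phi_k(w_s)-\delta)$, and on $\mathcal E$,

$$
\bar Q\ge\sum_{s>T_0}\frac{T-s+1}{T^2}\,\Gamma_s .
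$$

Each weight is at most $1/T$, and their sum lies in $[1/8,1]$. Since $|\Gamma_s|=O(T)$, the event $\mathcal E^c$ contributes only $\mathrm{err}$. Equations (7) and (9) give

$$
\mathbb E[\mathbf 1_{\mathcal E}\bar Q]\ge0.035h\mu-\gamma-\mathrm{err}\ge Tph/200-\gamma .
$$

The last step uses $\mu\ge pT/4$ and $ph\ge e^{-d/10}$. Some stream in $\mathcal E$ therefore satisfies the claim. ∎

**Lemma 4.** *Let $R=1$, and let $m_k$ be the number of examples of task $k$ in $S$. Condition (ii) holds if every permitted $S$ satisfies*

$$
\sum_k\mathrm{KL}(P_0^{(m_k)}\|P_1^{(m_k)})\le D/50,
$$

*or the same inequality with $P_0$ and $P_1$ exchanged.*

*Proof.* Only the tasks of block $i$ carry information about $\theta_{1,i}$. Let $\mathbf P_0,\mathbf P_1$ be the products of $P_0^{(m_k)},P_1^{(m_k)}$ over those tasks, and let $I_i$ be their divergence. The two values of the bit give the laws $\mathbf P_0\otimes\mathbf P_1$ and $\mathbf P_1\otimes\mathbf P_0$.

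Their total variation is at most $2\,\mathrm{TV}(\mathbf P_0,\mathbf P_1)\le\sqrt{2I_i}$. By concavity, its average over $i$ is at most $0.2$. The average testing error is therefore at least $(1-0.2)/2$. ∎

## Appendix B: Proof of Theorem 1

Every resolution is at least $M^{-1/2}$, so each stored number $b$ takes $O(\log M)$ bits.

**Multiscale mode.** At an active level, $n_r\le10d/p_r$ and $m_r\le9x_r^{-2}\log(1/p_r)$. Also $\log(1/p_r)\le2(r+1)\Lambda$. Hence

$$
\sum_rn_rm_r\le\frac M{16}\sum_{r\ge0}(r+1)(3/4)^r=M .
$$

Fix $t\ge2$, a model $w$ and an active level $r$. The slots are independent, and each comes from a uniform task $k<t$. Put $e_k=\Phi_k(w)-\Phi_k^*-\delta'$, and let $\pi_r$ be the fraction of past tasks with $e_k>x_r$.

The mean score on task $k$ is at most $-x_r/4$ if $e_k\le0$, and at least $x_r/4$ if $e_k>x_r$. In either case, Hoeffding's inequality bounds the probability of the wrong sign by $e^{-m_rx_r^2/8}\le p_r$. Chernoff's bounds now give two facts:

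- If $w$ is feasible for (1), it fails level $r$ with probability at most $e^{-n_rp_r/3}\le e^{-3d}$.
- If $\pi_r>8p_r$, each score is positive with probability at least $7p_r$. So $w$ passes level $r$ with probability at most $e^{-n_rp_r/2}\le e^{-3d}$.

There are at most $Tde^d$ triples $(t,w,r)$. With probability at least $1-e^{-d}$, none of these bad events occurs. Then $w_t^*$ passes, which proves $\Phi_t(w_t)\le\Phi_t(w_t^*)$.

Every passing model also has $\pi_r\le8p_r$ at the active levels. The same holds at the other levels, because there either $\pi_r=0$ or $8p_r>1$. Since

$$
(e_k-\sigma)^+\le(x-\sigma)+\sum_{r\ge0}x_r\mathbf 1[e_k>x_r],
$$

we get

$$
\frac{F_t(w_t)}{t-1}\le(x-\sigma)+8\sum_rx_rp_r\le\frac{C\Lambda x}{U}=\frac{C\Lambda d}{Mx}.
$$

Here $x-\sigma\le x/U$, because either $x=\sigma$ or $U=1$.

**Uniform mode.** Let $\xi_k(w)$ be the mean loss on slot $k$ minus $\Phi_k(w)$. Put $E(w)=\sum_{k\le T}(|\xi_k(w)|-\sigma/4)^+$. Since $m\ge M/(2T)$, Hoeffding's lemma gives

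$$
\mathbb E\,e^{m\sigma(|\xi_k|-\sigma/4)^+}\le1+2e^{-m\sigma^2/8}\le1+2d/T .
$$

By independence and Markov's inequality, $\Pr[E(w)>4d/(m\sigma)]\le e^{-2d}$. If $M\sigma^2\ge48Td$, then also $\Pr[E(w)>0]\le2Te^{-3d}\le e^{-2d}$. In both cases, with probability at least $1-e^{-d}$, every model has $E(w)\le\rho$.

The score of $w_t^*$ on slot $k<t$ is at most $\xi_k(w_t^*)-\sigma/4$, so $w_t^*$ passes. For any model,

$$
\Phi_k(w)-\Phi_k^*-\delta\le\mathrm{score}_k(w)+|\xi_k(w)|-\sigma/4 .
$$

Taking positive parts and summing gives $F_t(w_t)\le2\rho$. This proves the last two bounds. ∎

## Appendix C: Proof of Theorem 2

Use the sparse pair with $h=100\sigma+\frac1{16}\sqrt{d/M}$. Then $h\le1/8$ and $x/16\le h\le101x$.

**Proof of (3).** Put

$$
R=\lceil1.2\cdot10^7\,Mh^2/T\rceil,\qquad p=\frac D{300Mh^2}<\frac12 .
$$

The assumptions $T\ge C$ and $M\sigma^2\le cTd$ ensure $R\le d/4$. Also $TR/(2D)\ge2\cdot10^4/p$, so $pL\ge10^4$. Finally, $ph\ge d/(1200Mh)\ge e^{-d/10}$. Thus condition (i) of Lemma 3 holds.

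For (ii), reveal the marks to the estimator. Given the marks, different coordinates are independent. Let $\nu_i$ count the stored examples of coordinate $i$ that lie in marked tasks, so that $\sum_i\mathbb E\nu_i\le pM$.

Since $\mathrm{KL}(\mathrm{Ber}(a+h)\|\mathrm{Ber}(a))\le6h^2$, the argument of Lemma 4 bounds the total variation for bit $i$ by $\sqrt{12h^2\nu_i}$. Its expected average is at most $\sqrt{12h^2pM/D}=0.2$. This proves (ii), and Lemma 3 gives (3).

**Proof of (4).** If $U$ is below a large absolute constant $U_0$, then (4) follows from (3). Otherwise $x=\sigma$, and $y=T/d>1$ satisfies $U\le cy\log y$.

Take $R=1$ and $p=c_0\Lambda/U$, where $c_0\le1/4$ is an absolute constant. Since $\Lambda\le2\sqrt U$, we have $p\le1/2$ and $\log(1/p)\ge\Lambda/2$. Lemma 2 gives

$$
\sum_k\mathrm{KL}(P_0^{(m_k)}\|P_1^{(m_k)})\le\frac{24pMh^2}{\log(1/p)}\le48\cdot101^2c_0\,d .
$$

Fix $c_0$ so that this is at most $D/50$. Lemma 4 then gives (ii).

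For (i), note that $pL\ge c_0y\Lambda/(2U)$. If $y\ge U$, then $y\Lambda/U\ge\log U_0$. If $y<U$, then $y\Lambda/U\ge y\log y/U\ge1/c$. So $pL\ge10^4$ for suitable $U_0$ and $c$. Finally,

$$
ph\ge\frac{c_0\Lambda d}{16Mx}\ge e^{-d/10}.
$$

Lemma 3 gives (4). ∎

## Appendix D: Proof of Corollary 1

By volume comparison, the ball contains a $1/2$-separated set of at least $e^d$ points. Place the finite models at such points. Let $\chi$ be a smooth radial bump with values in $[0,1]$, with $\chi(0)=1$ and support inside the open ball of radius $1/4$. Define

$$
\tilde\ell(w,z)=1-\sum_{v\in\mathcal W}\chi(w-v)\big(1-\ell(v,z)\big).
$$

The bumps have disjoint supports, so $\tilde\ell$ is $C$-smooth and agrees with $\ell$ on $\mathcal W$. For each $w$, some model of $\mathcal W$ has no greater loss on every example.

Repeat the proof of Lemma 3, defining $v_s$ and $O_s$ from that model. Use $\mathcal A=\{k\le T_0:\Phi_k(w_k)\le\tau\}$. In (7), the coefficient $1/4$ becomes $\tau$, so (8) still holds when $\gamma\le4\cdot10^{-5}h$. This follows from $\gamma\le cx$.

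The reference losses on $\mathcal A$ are now at most $\tau$, which changes $0.03$ to $0.04$ in $\Gamma_s$. Inequality (9) remains valid, since $0.39-0.016-0.04-0.02>0.3$. The rest of the proof is unchanged. ∎

## Appendix E: Proof of Theorem 3

Take $R=1$ throughout, so that $L\ge T/(2d)$. The matched pair has $p=\kappa4^{1-\kappa}$.

**(a)** Use the matched pair with $\kappa=m+1$ and $h=1/(8\kappa)$. By Lemma 2, every divergence in Lemma 4 is zero, which gives (ii).

Both $p$ and $h$ depend only on $m$. Since $T\ge d/c_m$ and $e^{-d/10}\le T^{-2}$, condition (i) holds for small enough $c_m$. Lemma 3 gives $\mathbb E\bar Q\ge Tph/200-\gamma\ge c_mT$.

**(b)** Put $\omega=M/d\ge1$. There are two cases.

If $N\le d\omega^{1/3}$, use the sparse pair with $h=1/8$ and $p=\omega^{-1/3}/400$. The sum in Lemma 4 is at most $2pN\le D/50$.

Otherwise $m\le\omega^{2/3}$ and $N\le d\omega$. Use the matched pair with

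$$
\kappa=\lceil1/(2\eta)\rceil,\qquad h=c'\omega^{-1/3-1/(2\kappa)} .
$$

For small enough $c'$, depending only on $\kappa$, Lemma 2 bounds the sum by

$$
N\,2^{\kappa+3}(6m\kappa^2h^2)^\kappa\le d\,2^{\kappa+3}(6\kappa^2c'^2)^\kappa\le D/50 .
$$

In both cases (ii) holds. Also $p\ge ph\ge c''\omega^{-1/3-\eta}\ge c''/\omega$, where $c''$ depends only on $\eta$. Since $T/d\ge\omega/c_\eta$, we have $pL\ge c''/(2c_\eta)$ and $Tph\ge c''d/c_\eta$.

For small enough $c_\eta$, these inequalities give condition (i) and $\gamma\le Tph/400$. Lemma 3 then yields $\mathbb E\bar Q\ge Tph/400\ge c_\eta T(d/M)^{1/3+\eta}$. ∎
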